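# A Short Proof that FBDDs Quasipolynomially Simulate Decision-DNNFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for exact model counting rest on a theorem of Beame, Li, Roy and Suciu, which converts a decision-DNNF into a free binary decision diagram (FBDD) of quasipolynomial size. We prove this theorem with a three-case recursion and two inductions of a few lines each. The recursion only adds nodes, so each intermediate result is a finished FBDD and no record of where a node came from is needed. We recover the size bound $NM^L$, the running time, and the polynomial bound for $k$-DNF formulas. The one exception is a decision-DNNF with a single AND-node, for which we show that the bound $NM^L$ holds only up to a constant factor.

## 1 Introduction

An exact model counter determines how many assignments satisfy a Boolean formula. When it branches on variables, caches subproblems and splits formulas into independent components, its trace is a *decision-DNNF* [Huang and Darwiche, 2007]. Without the splitting, the trace is an *FBDD*, a model with well-known exponential lower bounds.

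[Beame et al., 2013] transferred these lower bounds to decision-DNNFs by a simulation. Their main theorem bounds the size of the simulating FBDD by $NM^L$. Here $N$ counts the nodes of the decision-DNNF, $M$ counts its AND-nodes, and $L\le\log N$ bounds the number of so-called light edges on a path. A quasipolynomial increase is unavoidable [Razgon, 2014]. In this paper we give a short, self-contained proof of their theorem.

**The original proof** Three ideas that we use are due to [Beame et al., 2013]: stacking two diagrams to compute their conjunction, copying the upper one, and measuring the cost by light edges. Their proof defines the whole FBDD at once. Its nodes are pairs consisting of an input node and a set of light edges, and it has three types of edges as well as auxiliary no-op nodes. Most of the work lies in verifying this graph. The read-once property takes an extremal argument, and equivalence takes translations of paths in both directions, one of which uses a lexicographically least path. The simulation has since been extended to other gates and to structured circuits [Beame and Liew, 2015, Razgon, 2015, Beame et al., 2017, Bollig and Buttkus, 2018, Kahdian et al., 2027].

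**Bottom-up proofs** Two later arguments are closest to ours. [Calì and Razgon, 2025, Lemma 26] remove a lowest AND-node while preserving a variable order. They retain compound names for the copies, rewire the existing diagram, and verify the rewired diagram by further inductions. [Berkholz et al., 2026] simulate tree decision diagrams by ordered decision diagrams using recursive stacking and a size recurrence. Their recursion follows a tree on the variables, which a general decision-DNNF does not have.

Thus neither working bottom-up nor using a recurrence is new. Our contribution is an argument for arbitrary decision-DNNFs that needs no compound names, rewiring or path translations. It builds one FBDD for every input node, shares nodes among them, and never changes a node once it exists. Correctness is then checked one gate at a time, and the size follows from a single inequality.

Section 2 gives the definitions, and Section 3 states the theorem and derives its consequences. The proof is in Section 4. Section 5 treats $k$-DNFs, and Section 6 concludes.

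## 2 FBDDs and Decision-DNNFs

**Decision-DNNFs** Consider a directed acyclic graph $\mathcal D$ with a root from which every node is reachable. We write $\mathcal D_u$ for the subgraph reachable from $u$, $\mathrm{var}(u)$ for the set of variables tested in $\mathcal D_u$, and $\Phi_u$ for the function computed at $u$. The graph is a *decision-DNNF* if each node $u$ is one of the following.

- A *sink*, labeled 0 or 1, which computes its label.
- A *decision node*, which tests a variable $X$, has children $v_0,v_1$, and computes $(\neg X\wedge\Phi_{v_0})\vee(X\wedge\Phi_{v_1})$. We require
$$X\notin \mathrm{var}(v_0)\cup\mathrm{var}(v_1).\tag{1}$$
- An *AND-node*, which has children $v,w$ and computes $\Phi_v\wedge\Phi_w$. We require
$$\mathrm{var}(v)\cap\mathrm{var}(w)=\emptyset.\tag{2}$$

The function of $\mathcal D$ is that of its root. AND-nodes are binary, as in [Beame et al., 2013]. Condition (1) holds at all decision nodes exactly when no path tests a variable twice.

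We call $\mathcal D$ *non-redundant* if no child of an AND-node computes a constant. An AND-node with a constant child is equivalent to one of its two children and can be bypassed. Hence every decision-DNNF has a non-redundant equivalent with no more nodes.

**FBDDs** An *FBDD* is a decision-DNNF without AND-nodes. For either kind of diagram, $|\mathcal G|$ denotes the number of *decision* nodes of $\mathcal G$. Logarithms are to base 2, and running times refer to a unit-cost RAM.

## 3 Main Results

Let $\mathcal D$ be a decision-DNNF with $N$ nodes, of which $M$ are AND-nodes. At each AND-node, declare one outgoing edge, and the child it leads to, to be *light*. Let $L$ be the largest number of light edges on a path. In [Beame et al., 2013] the light child is the one whose subgraph has fewer AND-nodes, but any choice is allowed here. When $M=0$ we read $M^L$ as 1.

**Theorem 3.1.** *An FBDD equivalent to $\mathcal D$ can be constructed in time $O(NM^L)$. It has at most $N(M+1)^L$ nodes, and at most $NM^L$ nodes if $M\neq1$.*

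The original statement has $NM^L$ for every $M$. Section 4.4 shows that $M=1$ must be excluded. The difference is at most a factor of 2 and affects no application. The form $N(M+1)^L$ also appears in [Bollig and Buttkus, 2018, Theorem 2].

The quasipolynomial bound follows by the usual halving argument.

**Corollary 3.2.** *Every decision-DNNF with $N$ nodes has an equivalent FBDD with at most $N2^{\log^2N}$ nodes.*

*Proof.* Assume that $\mathcal D$ is non-redundant, and let the light child be one with fewest variables. Then $|\mathrm{var}(u)|$ never grows along an edge. Along a light edge it at least halves, by (2), and remains positive. So $L\le\log N$. Since $\mathcal D$ has a sink, $M+1\le N$, and Theorem 3.1 gives at most $N\cdot N^{\log N}$ nodes. □

For $k$-DNF formulas, $k\ge1$, we use the following bound, proved in Section 5. It does not require monotonicity.

**Lemma 3.3.** *In a non-redundant decision-DNNF for a $k$-DNF formula, each path contains fewer than $k$ AND-nodes.*

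Substituting $L\le k-1$ and $M+1\le N$ in Theorem 3.1 yields:

**Theorem 3.4.** *If a $k$-DNF formula has a decision-DNNF with $N$ nodes, then it has an FBDD with at most $N^k$ nodes.*

**Lower bounds** The applications in [Beame et al., 2013] follow as before. For example, when $n$ is the square of a prime, there is a set $E\subseteq[n]\times[n]$ such that every FBDD for $\bigvee_{(i,j)\in E}X_iY_j$ has $2^{\Omega(\sqrt n)}$ nodes [Bollig and Wegener, 1998, Theorem 3.1]. This formula is a restriction of $\bigvee_{i,j}X_iZ_{ij}Y_j$, the lineage of the database query $\exists x\exists y\,R(x)\wedge S(x,y)\wedge T(y)$. By Theorem 3.4, both formulas need decision-DNNFs of size $2^{\Omega(\sqrt n)}$.

## 4 From Decision-DNNFs to FBDDs

### 4.1 Main Ideas

Suppose that FBDDs for the children of a node already exist. A decision node then costs one new node. An AND-node costs a copy of the smaller of the two FBDDs, since the copy can point into the larger one. The total cost is therefore at most the number of decision nodes plus the sizes of the FBDDs for the $M$ light children. Paths from a light child have at most $L-1$ light edges, so each unit of $L$ costs a factor of at most $M+1$.

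### 4.2 The Construction

We grow one graph, starting from a 0-sink and a 1-sink. We visit each node $u$ of $\mathcal D$ once, children before parents, and assign it a root in this graph. The diagram $\mathcal F_u$ consists of everything reachable from that root.

1. If $u$ is a sink, $\mathcal F_u$ is the sink with the same label.
2. If $u$ tests $X$ and has children $v_0,v_1$, add a node that tests $X$ and points to the roots of $\mathcal F_{v_0},\mathcal F_{v_1}$. It is the root of $\mathcal F_u$.
3. If $u$ is an AND-node, name its children $v,w$ so that $|\mathcal F_v|\le|\mathcal F_w|$. Add a copy of $\mathcal F_v$ in which the decision nodes are new, the 0-sink is the existing one, and the root of $\mathcal F_w$ takes the place of the 1-sink. The root of this copy is the root of $\mathcal F_u$.

In particular, rule 3 returns the 0-sink if $\mathcal F_v$ is the 0-sink, and returns $\mathcal F_w$ if $\mathcal F_v$ is the 1-sink. No rule alters an existing node or its outgoing edges, so $\mathcal F_u$ never changes once defined. The output is $\mathcal F_r$, where $r$ is the root of $\mathcal D$.

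### 4.3 Proof of Theorem 3.1

Put $d=|\mathcal D|$, and let $L_u$ be the largest number of light edges on a path from $u$. Let $c(u)$ be the number of nodes added when $u$ is visited, and let
$$C(u)=\sum_{z\in\mathcal D_u}c(z).$$
Every decision node of $\mathcal F_u$ was added at some node of $\mathcal D_u$, so $|\mathcal F_u|\le C(u)$.

The first two lemmas below give the simulation. The third only improves a constant factor.

**Lemma 4.1.** *$\mathcal F_u$ is an FBDD that computes $\Phi_u$ and tests only variables in $\mathrm{var}(u)$.*

**Lemma 4.2.** *$C(u)\le d(M+1)^{L_u}$.*

**Lemma 4.3.** *If $M\ge2$, then $C(u)\le dM^{L_u}$.*

*Proof of Lemma 4.1.* We use induction along the order of the visits. The statement about variables is immediate from the rules, as is the case of a sink. In rule 2, the new node computes $\Phi_u$, and by (1) its variable is not tested again.

In rule 3, a path runs through the copy of $\mathcal F_v$ and continues into $\mathcal F_w$ exactly when it would have reached the 1-sink. So $\mathcal F_u$ is acyclic and computes $\Phi_v\wedge\Phi_w$. Neither part of the path repeats a variable, and by (2) the two parts share none. □

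*Proof of Lemma 4.2.* We use induction on $L_u$. The decision nodes of $\mathcal D_u$ contribute at most $d$ to $C(u)$. If $L_u=0$, there is no other contribution.

Otherwise, let $z$ be an AND-node of $\mathcal D_u$ with light child $z'$. Then $L_{z'}\le L_u-1$. Because rule 3 copies the smaller diagram, $c(z)\le|\mathcal F_{z'}|\le C(z')\le d(M+1)^{L_u-1}$. Hence
$$C(u)\le d+M\cdot d(M+1)^{L_u-1}\le d(M+1)^{L_u}.\qquad\square$$

*Proof of Lemma 4.3.* Let $y$ and $z$ be the first and second AND-nodes visited. We claim that $c(y)+c(z)\le d$.

The subgraphs of the two children of $y$ contain no AND-node and share no decision node, so $c(y)\le|\mathcal D_y|/2\le d/2$. If $y\notin\mathcal D_z$, the same reasoning gives $c(z)\le d/2$. Otherwise, name the children $p,q$ of $z$ so that $y\in\mathcal D_q$. If $y$ also lies in $\mathcal D_p$, then $\mathrm{var}(y)=\emptyset$ by (2), so $c(y)=0$. Either way $C(p)=|\mathcal D_p|$, and so $c(y)+c(z)\le|\mathcal D_q|+|\mathcal D_p|\le d$.

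Now repeat the preceding induction with base $M$, using the claim for $y,z$ and the induction hypothesis for the other AND-nodes. For $L_u\ge1$ it gives
$$C(u)\le 2d+(M-2)\,dM^{L_u-1}\le dM^{L_u}.\qquad\square$$

*Proof of Theorem 3.1.* By Lemma 4.1, $\mathcal F_r$ is an FBDD equivalent to $\mathcal D$. It contains a sink with a given label only if $\mathcal D$ does, so it has at most $C(r)+(N-d)$ nodes. Lemmas 4.2 and 4.3 now give the size bounds; for $M=0$ the two bounds coincide.

To carry out rule 3, search both diagrams alternately, one decision node at a time, and copy the one that is exhausted first. This takes time $O(1+c(u))$, so the whole construction takes time $O(N+C(r))=O(N(M+1)^L)$. Finally, $L\le M$ implies $(M+1)^L\le eM^L$. □

### 4.4 An Example with One AND-Node

This subsection is needed only to justify the exception in Theorem 3.1. The original count bounds the number of sets of at most $L$ light edges by $M^L$, whereas for $L=1$ there are $M+1$ such sets. When $M\ge2$, Lemma 4.3 recovers the stated bound. When $M=1$, no construction can.

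**Proposition 4.4.** *For every $n\ge1$ there is a decision-DNNF with $N=4n+5$ and $M=L=1$ such that every equivalent FBDD has at least $5n$ decision nodes.*

*Proof.* Let $h=SXY\vee\bar STX\vee\bar S\bar TY$. Take decision nodes $x,y$ computing $X,Y$, each with its own two sinks. A decision-DNNF for $h$ first tests $S$. If $S=1$ it goes to the AND of $x$ and $y$, and otherwise it tests $T$ to choose between them.

Replace each of the four variables by the conjunction of a block of $n$ new variables, and each decision node by a chain of $n$ nodes. The result has $4n+5$ nodes and depends on all $4n$ variables.

Suppose that an equivalent FBDD has fewer than $5n$ decision nodes. Then each block contains a variable that labels exactly one node. Setting all other variables to 1 leaves an FBDD for $h$ with one node per variable. List these nodes as $u_1,\dots,u_4$ in topological order, starting at the root. The function at $u_i$ depends on at most $5-i$ variables.

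The cofactors of $h$ with respect to $T$, $X$ and $Y$ are as follows.

| Variable | Set to 0 | Set to 1 |
|---|---|---|
| $T$ | $Y(\bar S\vee X)$ | $X(\bar S\vee Y)$ |
| $X$ | $\bar S\bar TY$ | $Y\vee\bar ST$ |
| $Y$ | $\bar STX$ | $X\vee\bar S\bar T$ |

Each row contains two different functions that depend on three variables, and below the root only $u_2$ can compute such a function. So $u_1$ tests $S$, and $u_2$ computes $TX\vee\bar TY$.

The cofactors of this function are $\bar TY$ and $T\vee Y$ for $X$, and $TX$ and $\bar T\vee X$ for $Y$. All of them depend on two variables, so in the same way $u_2$ tests $T$. The three functions $X$, $Y$ and $XY$ must now be computed at the two nodes $u_3,u_4$, which is impossible. □

## 5 $k$-DNFs

As in the monotone case treated in [Beame et al., 2013], many AND-nodes on a path force a long term.

*Proof of Lemma 3.3.* Consider a path from the root with $t\ge1$ AND-nodes, and end it at a child $w_0$ of the last one. Let $w_1,\dots,w_t$ be the children of these AND-nodes that the path does not take. Let $\theta$ be the partial assignment given by its decision edges.

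By (1) and (2), the sets $\mathrm{var}(w_0),\dots,\mathrm{var}(w_t)$ are pairwise disjoint and contain no variable assigned by $\theta$. Restricting the formula by $\theta$ therefore gives a $k$-DNF for
$$\Phi_{w_0}\wedge\Phi_{w_1}\wedge\dots\wedge\Phi_{w_t}.$$
The factors are non-constant and have disjoint variables, so this $k$-DNF has a satisfiable term. That term implies every factor, and must therefore contain a variable of each. Thus $t+1\le k$. □

## 6 Conclusions and Open Problems

The simulation of decision-DNNFs by FBDDs needs only that a conjunction of two existing FBDDs on disjoint variables costs one copy of the smaller. Light edges appear in the analysis but play no part in the algorithm.

We have not tried to optimize the exponent in Corollary 3.2. What is the infimum of the constants $\alpha$ for which every decision-DNNF with $N$ nodes has an equivalent FBDD with $O(2^{\alpha\log^2N})$ nodes?
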